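\documentclass[reqno]{amsart}
\usepackage{amssymb, amsmath}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Moderate deviations for risk measure estimators]{A direct approach to moderate deviations for importance sampling estimators of risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a 2013 preprint, Nyquist derived moderate deviation principles for importance sampling estimators of the quantile function and of Expected Shortfall from empirical process theory and a delta method. This paper gives short direct proofs based on monotonicity and the finite-dimensional G\"artner--Ellis theorem. The quantile theorem is obtained in full, under weaker assumptions. The Expected Shortfall theorem is false as stated in the preprint, because a tail condition is missing. We prove, under weaker standing assumptions, that its conclusion holds if and only if that condition does. The proof compares the estimator with a sample mean, and the comparison uses the empirical tail at only three points.
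\end{abstract}

\maketitle

\section{Introduction}

Value-at-Risk and Expected Shortfall describe the largest losses of a portfolio, which are the losses that a Monte Carlo sample seldom contains. Importance sampling addresses this by drawing from another distribution and reweighting. The resulting estimators are non-linear functions of a weighted empirical tail, so their error probabilities cannot be read off directly from results on sums.

Central limit theorems for these estimators were given by Hult and Svensson \cite{HS} and by Sun and Hong \cite{SH}. Nyquist \cite{N} took up the moderate deviation scale, treating the quantile function in his Theorem 4.2 and Expected Shortfall in his Theorem 4.3. His argument starts from the moderate deviation principle for empirical processes of Wu \cite{Wu} and Ledoux \cite{Le}. It passes to quantiles by Hadamard differentiability and the delta method of Gao and Zhao \cite{GZ}. Expected Shortfall is then reached by cutting off the extreme quantiles, and the error of the cut-off is estimated through three variational problems. Throughout, we refer to the arXiv version \cite{N}. We have not compared it with the later journal version \cite{N17} and make no claim about the latter.

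The main result of this paper, Theorem \ref{thm:ES}, concerns Expected Shortfall, and its proof uses none of these steps. Let $a$ be the quantile at tail level $p$, let $w$ be the weight function and let $T_n^w$ be the weighted empirical tail. The estimator is $a$ plus the sample mean of $Y=w(X)(X-a)^+/p$, minus a remainder $R_n/p$. Since $T_n^w$ is monotone,
\begin{equation}\label{eq:key}
0\le R_n\le \epsilon\,|T_n^w(a)-p| \qquad\text{whenever}\qquad T_n^w(a+\epsilon)<p<T_n^w(a-\epsilon).
\end{equation}
A Chernoff bound at the three points $a$ and $a\pm\epsilon$ therefore shows that the estimator and the sample mean have the same moderate deviations.

This also shows that \cite[Theorem 4.3]{N} cannot be proved as written. Its hypotheses allow $Y$ to have a polynomial tail, and Remark \ref{rem:counter} gives a counterexample. We prove its conclusion in every case in which that conclusion is true, by identifying the necessary and sufficient condition on the tail of $Y$. The other main result, \cite[Theorem 4.2]{N}, needs no correction, and we give a separate direct proof of it.

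Several of the ideas are borrowed. Approximating the Expected Shortfall estimator by the sample mean of $Y$ is a known device. The inequality $R_n\ge0$ is an instance of the minimization formula of Rockafellar and Uryasev \cite{RU}, and a representation of this kind for importance sampling is the subject of \cite{SH}. The closest moderate deviation result besides \cite{N} is that of Gao and Wang \cite{GW} for $w\equiv1$, where the same variable $Y$ appears. For unweighted samples, linearizations based on the layer-cake formula are used in \cite{BE} and \cite{IQ}, and \cite{ZH} shows that the central limit theorem requires no density. Bartl and Eckstein \cite{BE} also prove that the error probabilities decay only polynomially for Pareto samples, which is the mechanism of our counterexample. For sums, necessary and sufficient tail conditions are due to Ledoux \cite{Le} and to Eichelsbacher and L\"owe \cite{EL}. Lemma \ref{lem:mean} is a variant of their results, proved here by the usual truncation and large-jump arguments. For quantiles we combine finite-dimensional approximation, as in \cite{Wu}, with an inversion in the manner of Bahadur \cite{Ba}.

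Section \ref{sec:prel} fixes notation and lists the textbook facts that are used. Section \ref{sec:tail} contains two estimates for the weighted empirical tail. The two theorems are in Section \ref{sec:risk}, and the two lemmas behind Theorem \ref{thm:ES} are proved in Section \ref{sec:aux}. For Expected Shortfall, only the bound \eqref{eq:chernoff} is needed from Section \ref{sec:tail}, and the quantile theorem is not needed at all.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}
Fix a positive increasing sequence $\lambda_n\to\infty$ such that $b_n=\sqrt n/\lambda_n\to\infty$. No other regularity is assumed. We write $\nu(g)=\int g\,d\nu$, and $I\{\cdot\}$ denotes an indicator. The space $\ell_\infty[q,p]$ of bounded functions on $[q,p]$ carries the supremum norm.

If $H\colon\R\to[0,\infty)$ is non-increasing and right-continuous and vanishes at $+\infty$, put $H^{-1}(u)=\inf\{t\colon H(t)\le u\}$ for $u>0$. Then
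\begin{equation}\label{eq:inv}
H^{-1}(u)\le t\iff H(t)\le u .
\end{equation}
The loss distribution $\mu$ on $\R$ has tail $T(t)=\mu((t,\infty))$ and quantile function $Q=T^{-1}$. The level $p\in(0,1)$ is fixed, $a=Q(p)$, and Expected Shortfall is
\[
\gamma_p(Q)=\frac1p\int_0^pQ(u)\,du .
\]

\subsection{Empirical processes}
Let $X,X_1,X_2,\dots$ be independent real random variables with law $\nu$, and let $\nu_n=n^{-1}\sum_{i\le n}\delta_{X_i}$. Let $\Hs$ be the Hilbert space $\{h\in L_2(\nu)\colon\nu(h)=0\}$.

Two classical inequalities are used, for the quantile theorem only. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, independent of the sample. The symmetrization inequality \cite[Lemma 2.3.1]{VW} says that, for $\theta>0$ and a countable class of $\nu$-integrable functions $g$,
\begin{equation}\label{eq:sym}
\E\exp\Big\{\theta\sup_g\Big|\sum_{i\le n}\big(g(X_i)-\nu(g)\big)\Big|\Big\}
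\le\E\exp\Big\{2\theta\sup_g\Big|\sum_{i\le n}\xi_ig(X_i)\Big|\Big\}.
\end{equation}
L\'evy's inequality \cite[Proposition A.1.2]{VW} says that the sums $U_k=\sum_{i\le k}\xi_ic_i$, with $c_i\in\R$, satisfy $\Prob(\max_{k\le n}|U_k|>x)\le2\Prob(|U_n|>x)$. Integrating it gives
\begin{equation}\label{eq:levy}
\E e^{\theta\max_{k\le n}|U_k|}\le2\,\E e^{\theta|U_n|}\le4\prod_{i\le n}\cosh(\theta c_i).
\end{equation}

\subsection{Large deviations}
Let $\Prob^*$ and $\Prob_*$ denote outer and inner probability, and put
\[
\Lg(A_n)=\limsup_{n\to\infty}\lambda_n^{-2}\log\Prob^*(A_n).
\]
For a union of a fixed finite number of events, $\Lg$ is the maximum of the individual values. A sequence $\{Z_n\}$ in a metric space satisfies the large deviation principle (LDP) with rate function $I$ if $I$ has compact level sets and
\[
\Lg(Z_n\in C)\le-\inf_CI,\qquad \liminf_{n\to\infty}\lambda_n^{-2}\log\Prob_*(Z_n\in U)\ge-\inf_UI
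\]
for closed $C$ and open $U$. In the terminology of \cite{N}, the speed is always $\lambda_n^{-2}$.

We use three standard facts about random vectors $Z_n$ in $\R^d$.
\begin{itemize}
\item \emph{G\"artner--Ellis theorem} \cite[Theorem 2.3.6]{DZ}. If $\lambda_n^{-2}\log\E e^{\lambda_n^2\theta\cdot Z_n}$ converges for every $\theta$ to a quadratic form $\Lambda(\theta)$, then the LDP holds with rate function $\sup_\theta\{\theta\cdot x-\Lambda(\theta)\}$.
\item \emph{Contraction principle} \cite[Theorem 4.2.1]{DZ}. An LDP passes to images under a continuous map, and the new rate is the infimum of the old one over preimages.
\item \emph{Exponential equivalence} \cite[Theorem 4.2.13]{DZ}. If $\Lg(|Z_n-Z_n'|>\delta)=-\infty$ for all $\delta>0$, then an LDP for either sequence holds for the other, with the same rate function.
\end{itemize}

\section{Moderate deviations for the weighted empirical tail}\label{sec:tail}

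Let $w\colon\R\to[0,\infty)$ be the weight function. From now on we assume that there are $t_0<a$ and $\alpha>0$ such that
\begin{equation}\label{eq:W}
d\mu=w\,d\nu\ \text{ on }(t_0,\infty),\qquad\int_{(t_0,\infty)}e^{\alpha w}\,d\nu<\infty.\tag{W}
\end{equation}
This covers both settings of \cite{N}, in which $w$ either has exponential moments of all orders or is bounded on such a half-line. With $g_t=wI\{\cdot>t\}$, define
\[
T_n^w(t)=\nu_n(g_t),\qquad Q_n=(T_n^w)^{-1},\qquad D_n(t)=b_n\big(T_n^w(t)-T(t)\big).
\]
For $t\ge t_0$ we have $D_n(t)=b_n(\nu_n-\nu)(g_t)$. Put $v=\nu(g_{t_0}^2)\in(0,\infty)$.

The first lemma is classical (cf.\ \cite[Theorem 3.7.1]{DZ}).

\begin{lemma}\label{lem:fidi}
For $t_1,\dots,t_d\ge t_0$, the vector $(D_n(t_k))_{k\le d}$ satisfies the LDP with rate function
\[
x\mapsto\inf\big\{\tfrac12\|h\|^2\colon h\in\Hs,\ \nu(hg_{t_k})=x_k\text{ for all }k\big\}.
\]
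In particular,
\begin{equation}\label{eq:chernoff}
\Lg\big(|D_n(t)|\ge M\big)\le-\frac{M^2}{2v},\qquad t\ge t_0,\ M>0 .
\end{equation}
\end{lemma}

\begin{proof}
Define $B\colon\Hs\to\R^d$ by $Bh=(\nu(hg_{t_k}))_k$. The function $B^*\theta=\sum_k\theta_k(g_{t_k}-\nu(g_{t_k}))$ is centered, and its moment generating function is finite near zero. The expression in the G\"artner--Ellis theorem equals $b_n^2\log\nu(e^{B^*\theta/b_n})$, which tends to $\frac12\|B^*\theta\|^2$ by Taylor's formula.

The Legendre transform of this limit is infinite off the range of $B$. At $x=Bh$ it equals $\frac12\|h_0\|^2$, where $h_0$ is the projection of $h$ onto the range of $B^*$, that is, the solution of $Bh_0=x$ of least norm. Finally, \eqref{eq:chernoff} follows from $\nu(hg_t)^2\le v\|h\|^2$.
\end{proof}

If the total weight $\nu_n(w)$ is at most $p$, then $Q_n(p)=-\infty$. This forces $T_n^w(t_0)\le p<T(t_0)$, an event with $\Lg=-\infty$ by \eqref{eq:chernoff}. When $\nu_n(w)\le p$ the estimators may therefore be given any finite value.

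\begin{lemma}\label{lem:osc}
Let $t_0\le s<s'$ and $\epsilon>0$, and let $\omega>0$ satisfy $\nu((g_s-g_{s'})^2)\le\omega$. Then
\[
\Lg\Big(\sup_{s\le t\le s'}|D_n(t)-D_n(s)|\ge\epsilon\Big)\le-\frac{\epsilon^2}{8\omega}.
\]
\end{lemma}

\begin{proof}
Call the supremum $\Delta_n$. By right-continuity it can be taken over countably many $t$. Given the sample, arranged in increasing order, the sums $\sum_i\xi_i(g_s-g_t)(X_i)$ are partial sums of $\sum_i\xi_i(g_s-g_{s'})(X_i)$. For $r>0$, \eqref{eq:sym} with $\theta=r/b_n$, followed by \eqref{eq:levy} and Taylor's formula, gives
\[
\E e^{r\lambda_n^2\Delta_n}\le4\,\nu\big(\cosh(2r(g_s-g_{s'})/b_n)\big)^n\le e^{\lambda_n^2(2r^2\omega+o(1))}.
\]
Apply Markov's inequality with $r=\epsilon/(4\omega)$.
\end{proof}

\section{Moderate deviations for estimators of quantiles and Expected Shortfall}\label{sec:risk}

We begin with the quantile function. The following statement contains \cite[Theorem 4.2]{N}, where the rate function is written in terms of the signed measure $h\,d\nu$.

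\begin{theorem}\label{thm:Q}
Assume \eqref{eq:W} and let $0<q<p$. Suppose that $\mu$ has a continuous density $f>0$ on $J=[Q(p)-\epsilon_0,Q(q)+\epsilon_0]$ for some $\epsilon_0>0$. Then $Z_n=b_n(Q_n-Q)$ satisfies the LDP in $\ell_\infty[q,p]$ with rate function
\[
I(G)=\inf\big\{\tfrac12\|h\|^2\colon h\in\Hs,\ \Psi h=G\big\},\qquad\Psi h(u)=\frac{\nu(hg_{Q(u)})}{f(Q(u))},
\]
and $Z_n\to0$ in probability.
\end{theorem}

\begin{proof}
Decrease $\epsilon_0$ so that $J\subset(t_0,\infty)$, and put $c=\min_Jf$. The finite measure $w^2d\nu=w\,d\mu$ has no atoms in $J$, so
\[
\omega(\delta)=\sup\big\{\nu((g_s-g_t)^2)\colon s,t\in J,\ |s-t|\le3\delta\big\}\to0\quad\text{as }\delta\to0 .
\]
For $0<\delta<\epsilon_0/2$ and $u\in[q,p]$, let $s_u=\delta\lfloor Q(u)/\delta\rfloor-\delta$. This takes finitely many values. The interval $J_u=[s_u,s_u+3\delta]$ lies in $J$ and contains $[Q(u)-\delta,Q(u)+\delta]$. Set
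\[
Z_n^\delta(u)=\frac{D_n(s_u)}{f(Q(u))},\qquad\Psi_\delta h(u)=\frac{\nu(hg_{s_u})}{f(Q(u))}.
\]
By Lemma \ref{lem:fidi} and contraction, $Z_n^\delta$ satisfies the LDP with rate function $I_\delta$, defined like $I$ with $\Psi_\delta$ in place of $\Psi$. Since $\Psi_\delta$ has finite rank and $\|\Psi-\Psi_\delta\|\le\sqrt{\omega(\delta)}/c$, the operator $\Psi$ is compact. The level sets of $I$ are the images under $\Psi$ of closed balls of $\Hs$, so they are compact.

We claim that, given $\epsilon,K>0$, all small $\delta$ satisfy
\begin{equation}\label{eq:approx}
\sqrt{2K}\,\|\Psi-\Psi_\delta\|\le\epsilon,\qquad\Lg\big(\|Z_n-Z_n^\delta\|>\epsilon\big)\le-K .
\end{equation}
Only the second bound needs proof. Take $\delta$ small and $M$ large. By \eqref{eq:chernoff} and Lemma \ref{lem:osc}, outside an event with $\Lg\le-K$ we have
\[
|D_n(s_u)|\le M,\qquad|D_n(t)-D_n(s_u)|\le c\epsilon/2\qquad(u\in[q,p],\ t\in J_u).
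\]
The points $t_\pm=Q(u)+(Z_n^\delta(u)\pm\epsilon)/b_n$ are then within $(M/c+\epsilon)/b_n$ of $Q(u)$, so they lie in $J_u$ for large $n$. Since $T(Q(u))=u$ and $f$ is uniformly continuous on $J$,
\[
b_n\big(T_n^w(t_\pm)-u\big)=D_n(t_\pm)-D_n(s_u)\mp\epsilon f(Q(u))+o(1),
\]
uniformly in $u$ and in such samples. Hence $T_n^w(t_+)<u<T_n^w(t_-)$ for large $n$. By \eqref{eq:inv}, $t_-<Q_n(u)\le t_+$, which proves \eqref{eq:approx}.

For the upper bound, let $C$ be closed and $0<K<\inf_CI$. The compact set $\{I\le K\}$ is at distance more than $2\epsilon$ from $C$ for some $\epsilon>0$. With $\delta$ as in \eqref{eq:approx}, we have $I_\delta\ge K$ on the closed $\epsilon$-neighborhood of $C$. Thus $\Lg(Z_n\in C)\le-K$.

For the lower bound, let the open set $U$ contain the ball of radius $3\epsilon$ about $\Psi h$. Take $K>\frac12\|h\|^2$ and $\delta$ as in \eqref{eq:approx}. Then $\|\Psi_\delta h-\Psi h\|\le\epsilon$, so
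\[
\Prob_*(Z_n\in U)\ge\Prob\big(\|Z_n^\delta-\Psi h\|<2\epsilon\big)-\Prob^*\big(\|Z_n-Z_n^\delta\|>\epsilon\big)\ge e^{-\lambda_n^2(\|h\|^2/2+o(1))}.
\]
Convergence in probability follows from the upper bound, because $I(G)\ge c^2\|G\|^2/(2v)$.
\end{proof}

We turn to Expected Shortfall. Define
\[
Y=\frac1p\,w(X)(X-a)^+,\qquad\sigma_p^2(w)=\Var Y,
\]
and define $Y_i$ from $X_i$ in the same way. This $\sigma_p^2(w)$ is the variance that appears in \cite{N}. In place of a density we assume only
\begin{equation}\label{eq:B}
T(a)=p,\qquad T(t)<p\ \text{ for }t>a,\qquad\E Y^2<\infty.\tag{B}
\end{equation}
The tail condition that decides the matter is the following: for every $K>0$ and all sufficiently large $n$,
\begin{equation}\label{eq:T}
b_n^2\,\Prob(Y>sb_n)\le e^{-Ks}\qquad\text{for }1\le s\le\lambda_n^2.\tag{T}
\end{equation}
By Markov's inequality, \eqref{eq:T} holds for every $\{\lambda_n\}$ if $\E e^{\beta Y}<\infty$ for some $\beta>0$. It also holds if $\E Y^{2+\beta}<\infty$ for some $\beta>0$ and $\lambda_n^2=o(\log n)$.

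\begin{theorem}\label{thm:ES}
Assume \eqref{eq:W} and \eqref{eq:B}. Then $\sigma_p^2(w)>0$, and the sequence
\[
\big\{b_n\big(\gamma_p(Q_n)-\gamma_p(Q)\big)\big\}
\]
satisfies the LDP in $\R$ with rate function $z^2/(2\sigma_p^2(w))$ if and only if \eqref{eq:T} holds.
\end{theorem}

\begin{remark}\label{rem:counter}
Theorem 4.3 of \cite{N} asserts this LDP without \eqref{eq:T}. It assumes the density hypothesis of Theorem \ref{thm:Q} along a sequence $q_m\downarrow0$, together with
\begin{gather*}
\int x^2\,\mu(dx)<\infty,\qquad q_m^2=o\big(f(Q(q_m))\big),\\
\E[X^2w(X)^2]<\infty,\qquad q_m^2\,\nu\big(g_{Q(q_m)}^2\big)=o\big(f(Q(q_m))^2\big).
\end{gather*}
It also assumes that $w$ has exponential moments of all orders and that, for some $A\ge1$ and $\kappa\in(0,1)$,
\begin{equation}\label{eq:reg}
\lambda_{nk}\le Ak^{1/2-\kappa}\lambda_n,\qquad n,k\ge1 .
\end{equation}
Condition \eqref{eq:reg} is waived there for bounded weights. These hypotheses imply \eqref{eq:W} and \eqref{eq:B}, so Theorem \ref{thm:ES} covers every case in which the assertion is true.

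It is not always true. Let $\nu=\mu$, $w\equiv1$, $T(x)=x^{-3}$ for $x\ge1$, and $\lambda_n=n^{1/4}$. Then $\E X^2=3$, $f(Q(q))=3q^{4/3}$ and $\nu(g_{Q(q)}^2)=q$, so all the hypotheses above hold. For $n\ge1/p$ we have $\gamma_p(Q_n)\ge X_1/(np)$, because $Q_n$ is positive on $(0,p]$ and equals $\max_{i\le n}X_i$ on $(0,1/n)$. Therefore
\[
\Prob\big(b_n(\gamma_p(Q_n)-\gamma_p(Q))\ge1\big)\ge\big(np(\gamma_p(Q)+1)\big)^{-3},
\]
whereas the LDP would make this probability exponentially small in $\sqrt n$. The gap is in the proof of \cite[Lemma 4.6]{N}. There the delta method is applied to $H\mapsto\int_{Q(q_m)}^\infty H(x)\,dx$, which is not continuous in the supremum norm.
\end{remark}

\begin{remark}
Under \eqref{eq:reg}, condition \eqref{eq:T} is equivalent to the condition known for sums from \cite{EL},
\begin{equation}\label{eq:EL}
\lambda_n^{-2}\log\big(n\Prob(Y>\lambda_n\sqrt n)\big)\to-\infty .
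\end{equation}
One direction is the case $s=\lambda_n^2$ of \eqref{eq:T}. For the other, put $x_k=\lambda_k\sqrt k$. Monotonicity and \eqref{eq:reg} give $x_{k+1}\le2Ax_k$, and $b_k\le2Ab_n$ for $k\le n$. Choose $k\le n$ with $x_k\le sb_n<x_{k+1}$. Then $k\to\infty$ uniformly in $s$, $s\le4A^2\lambda_k^2$ and $b_n^2\le4A^2k\lambda_k^2$. So \eqref{eq:EL} yields, for large $n$,
\[
b_n^2\,\Prob(Y>sb_n)\le4A^2\lambda_k^2\,k\,\Prob(Y>x_k)\le e^{-4A^2K\lambda_k^2}\le e^{-Ks}.
\]
\end{remark}

Theorem \ref{thm:ES} rests on two lemmas about the normalized sample mean
\[
S_n=\frac{b_n}{n}\sum_{i\le n}(Y_i-\E Y).
\]
The first removes the non-linearity and does not involve \eqref{eq:T}. The second is a statement about sums alone.

\begin{lemma}\label{lem:lin}
Under \eqref{eq:W} and \eqref{eq:B}, the sequences $\{b_n(\gamma_p(Q_n)-\gamma_p(Q))\}$ and $\{S_n\}$ are exponentially equivalent.
\end{lemma}

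\begin{lemma}\label{lem:mean}
Let $Y,Y_1,Y_2,\dots$ be any independent, identically distributed, non-negative random variables with variance $\sigma^2\in(0,\infty)$. Then $\{S_n\}$ satisfies the LDP with rate function $z^2/(2\sigma^2)$ if and only if \eqref{eq:T} holds.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ES}]
We have $\mu((a,\infty))=p>0$ and $\mu((t_0,a])=T(t_0)-p>0$. By \eqref{eq:W}, both $\{Y>0\}$ and $\{Y=0\}$ have positive probability, so $\sigma_p^2(w)>0$. By Lemma \ref{lem:lin}, the estimator satisfies the stated LDP exactly when $\{S_n\}$ does. By Lemma \ref{lem:mean}, this happens exactly when \eqref{eq:T} holds.
\end{proof}

\section{Proof of auxiliary results}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:lin}]
Let $H$ be $T$ or $T_n^w$. By \eqref{eq:inv},
\[
H^{-1}(u)-a=\int_a^\infty I\{u<H(t)\}\,dt-\int_{-\infty}^aI\{u\ge H(t)\}\,dt .
\]
Integration over $u\in(0,p)$ gives $p\big(\gamma_p(H^{-1})-a\big)=\int_a^\infty H(t)\,dt-R(H)$, where
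\[
R(H)=\int_a^\infty(H(t)-p)^+\,dt+\int_{-\infty}^a(p-H(t))^+\,dt .
\]
Now $R(T)=0$, $\int_a^\infty T\,dt=p\,\E Y$ and $\int_a^\infty T_n^w\,dt=(p/n)\sum_{i\le n}Y_i$. With $R_n=R(T_n^w)$ we obtain
\[
b_n\big(\gamma_p(Q_n)-\gamma_p(Q)\big)=S_n-b_nR_n/p .
\]
If $T_n^w(a+\epsilon)<p<T_n^w(a-\epsilon)$, the two integrands in $R_n$ vanish outside $[a-\epsilon,a+\epsilon]$. They are at most $(T_n^w(a)-p)^+$ and $(p-T_n^w(a))^+$ respectively. This proves \eqref{eq:key}.

Fix $\delta>0$ and $0<\epsilon<a-t_0$. Let $A_n$ be the event that $|D_n(t)|<\delta/\epsilon$ at the three points $t=a$ and $t=a\pm\epsilon$. Since $T(a+\epsilon)<p<T(a-\epsilon)$ and $b_n\to\infty$, the bound \eqref{eq:key} applies on $A_n$ for large $n$. It gives $0\le b_nR_n\le\epsilon|D_n(a)|<\delta$. By \eqref{eq:chernoff},
\[
\Lg(b_nR_n\ge\delta)\le\Lg(A_n^c)\le-\frac{\delta^2}{2v\epsilon^2}.
\]
Let $\epsilon\to0$.
\end{proof}

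\begin{proof}[Proof of Lemma \ref{lem:mean}]
Write $m=\E Y$. Since $\E Y^2<\infty$,
\begin{equation}\label{eq:small}
b_n^2\,\Prob(Y>b_n)\le b_n\E[YI\{Y>b_n\}]\le\E[Y^2I\{Y>b_n\}]\to0 .
\end{equation}

\emph{Sufficiency.} By \eqref{eq:T} with $s=\lambda_n^2$, for every $K$ and all large $n$,
\[
\Prob\big(\max_{i\le n}Y_i>\lambda_n^2b_n\big)\le\lambda_n^2e^{-K\lambda_n^2}.
\]
By exponential equivalence we may therefore replace each $Y_i$ in $S_n$ by $Y_i\wedge(\lambda_n^2b_n)$. Put $V=(Y/b_n)\wedge\lambda_n^2$. By the G\"artner--Ellis theorem it suffices to show that
\begin{equation}\label{eq:mgf}
b_n^2\log\E e^{\theta V}-\theta mb_n\to\theta^2\sigma^2/2,\qquad\theta\in\R .
\end{equation}
With $\phi(x)=e^x-1-x$, we have for large $n$
\[
b_n^2\,\E\phi(\theta V)=b_n^2\,\E\phi\big(\theta(V\wedge1)\big)+\int_1^{\lambda_n^2}\theta(e^{\theta s}-1)\,b_n^2\,\Prob(Y>sb_n)\,ds .
\]
The first term tends to $\theta^2\E Y^2/2$ by dominated convergence, with majorant $\theta^2e^{|\theta|}Y^2$. The integral tends to zero, since by \eqref{eq:T} it eventually lies between $0$ and $|\theta|\int_1^\infty e^{(|\theta|-K)s}ds$, for every $K$. Also $\E V=m/b_n+o(b_n^{-2})$ by \eqref{eq:small}. Hence
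\[
\E e^{\theta V}=1+\frac{\theta m}{b_n}+\frac{\theta^2\E Y^2}{2b_n^2}+o(b_n^{-2}),
\]
and taking logarithms gives \eqref{eq:mgf}.

\emph{Necessity.} Fix $z\ge4$. For $1\le s\le\lambda_n^2$ put $\rho=\Prob(Y>sb_n)$, which we may assume is positive, and $j=\lceil z\lambda_n^2/s\rceil$. Then $z\lambda_n^2\le js\le2z\lambda_n^2$. The estimates below hold for large $n$, uniformly in $s$. We have $j\le n$, and $n\rho=o(\lambda_n^2)$ by \eqref{eq:small}. The event $F_n$ that exactly $j$ of $Y_1,\dots,Y_n$ exceed $sb_n$ thus satisfies
\[
\Prob(F_n)=\binom nj\rho^j(1-\rho)^{n-j}\ge(n\rho/j)^je^{-o(\lambda_n^2)} .
\]
Condition on $F_n$ and on the set of these $j$ indices. Their terms contribute at least $b_nj(sb_n-m)/n\ge z/2$ to $S_n$. The other variables are independent, with bounded second moments and with means at least $\E[YI\{Y\le b_n\}]=m-o(1/b_n)$. Their contribution has mean at least $-o(1)$ and variance $O(\lambda_n^{-2})$. By Chebyshev's inequality it exceeds $-1$ with probability at least $1/2$. Since $z/2-1\ge z/4$, we get $\Prob(F_n)\le2\Prob(S_n\ge z/4)$.

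The LDP gives $\Lg(S_n\ge z/4)\le-z^2/(32\sigma^2)$, and consequently
\[
(n\rho/j)^j\le e^{-\lambda_n^2z^2/(64\sigma^2)}\le e^{-jsz/(128\sigma^2)} .
\]
As $j\le2z\lambda_n^2$, it follows that $b_n^2\rho=n\rho/\lambda_n^2\le2z\,e^{-sz/(128\sigma^2)}$. Given $K$, choose $z$ so large that $z/(128\sigma^2)\ge K+\log(2z)$. Then \eqref{eq:T} holds.
\end{proof}

\end{document}
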